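# Degree and Depth in the Fast Approximation of the Generalized Sliced-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized sliced Wasserstein distance has a closed-form approximation when its defining function is a polynomial of degree $m$ or a random linear network of depth $n$. The existing error bounds improve with $m$ and deteriorate exponentially with $n$. We show that the true trends are the opposite. For polynomials and centered i.i.d. coordinates in dimension $d$, we give a necessary and sufficient condition on the degree for the slices to be asymptotically Gaussian. We also identify a log-normal window at $m\asymp\sqrt d$ and a sharp, tail-dependent threshold past which the slices collapse. For networks whose weights are averaged into the projected law, the approximation becomes exact as $n\to\infty$, for all input measures and in every dimension. For product measures with six moments its error is $\mathcal O(1/\sqrt{d(d+n)})$. This rate is attained, and we compute the leading constant.

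## 1 Introduction

The sliced Wasserstein (SW) distance compares two measures on $\mathbb R^d$ through their one-dimensional linear projections. In high dimension these projections are often close to Gaussian [2, 3, 4]. Nadjahi et al. [5] used this fact to replace the average over directions by a formula in the first two moments.

The generalized sliced Wasserstein (GSW) distance [6] allows other defining functions. Le et al. [1] extended the moment formula to homogeneous polynomials of odd degree $m$ and to linear networks with $n$ Gaussian layers. For independent centered coordinates they state the error bounds $\mathcal O(d^{-m/8})$ and $\mathcal O(3^{n/4}d^{-1/4}+d^{-1/8})$, respectively. These suggest that any degree is safe, while the depth must stay below $\log_3 d$. We ask how far the degree and the depth can actually be increased.

Existing refinements of the Gaussian approximation do not answer this question. Rates of order $1/d$ are known for projections of vectors with independent coordinates [7] or a log-concave law [8, 9], but polynomial features have neither property. Quantitative central limit theorems for networks, such as [10], bound the distance to a Gaussian, and that distance is not small once $n$ is comparable to $d$ [11].

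Two other results are closer to ours. Van Es and Helmers [12] found the scale $\sqrt d$ for the fluctuations of elementary symmetric polynomials of growing order. Chen and Niles-Weed [13] showed that under strong *additive* Gaussian smoothing, the Wasserstein distance between sub-Gaussian measures tends to the distance between their means. Our depth results are a multiplicative counterpart, with rates uniform in the dimension.

**Contribution.**

1. *Degree.* For standardized i.i.d. coordinates of non-constant modulus, polynomial slices are asymptotically Gaussian if and only if $m=o(\sqrt d)$ and an explicit moment sum tends to zero (Theorem 1). We locate the point where this sum explodes (Theorem 2). The slices collapse at $m^2\approx3.088\,d$ for Gaussian data and at $m^3\approx4.749\,d$ for centered exponential data.
2. *Infinite depth.* For the network distance analyzed in [1], the error of the moment formula decreases to zero with the depth (Theorem 3). This needs no independence, centering or high dimension. It holds for every order $p\ge1$ and for positively homogeneous activations such as ReLU.
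3. *Sharp rate.* For independent coordinates with six moments, the error is $\mathcal O(1/\sqrt{d(d+n)})$ for all $n$ and $d$. We give matching asymptotics, whose constant is governed by the entropy of the squared norm (Theorem 4).

**Organization.** Section 2 sets up the approximation error. Sections 3 and 4 treat polynomials and networks. Section 5 works out examples, and Section 6 concludes. The lemmas are proved in Appendix A. Appendix B discusses networks whose weights are drawn once and then frozen.

**Notation.** We write $\gamma_q=\mathcal N(0,q^{-1}\mathbf I_q)$ and $(m)_k=m(m-1)\cdots(m-k+1)$. The variables $Z,Z'$ are standard Gaussian and independent of each other and of everything else. Convergence in law is denoted by $\Rightarrow$. For $\xi\ge0$, $\operatorname{Ent}(\xi)=\mathbb E[\xi\log(\xi/\mathbb E\xi)]$. The function $\psi_1(b)=\sum_{j\ge0}(b+j)^{-2}$ is the variance of the logarithm of a Gamma variable of shape $b$. It satisfies $\psi_1(b+1)\le1/b\le\psi_1(b)$. The letter $C$ denotes universal constants.

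## 2 Backgrounds

### 2.1 Wasserstein Distance

For real random variables with quantile functions $Q_A,Q_B$, the Wasserstein distance between their laws is $W_p(A,B)=\|Q_A-Q_B\|_{L^p(0,1)}$. Multiplying an optimal coupling by an independent factor $F$ gives
$$W_p(AF,BF)\le\|F\|_p\,W_p(A,B).\tag{1}$$

### 2.2 Generalized Sliced-Wasserstein Distance and Its Fast Approximation

Let $X\sim\mu$ and $Y\sim\nu$. Both distances in [1] are SW distances between feature vectors $U,V\in\mathbb R^q$ built from $X,Y$:
$$GSW_p^p(\mu,\nu)=\int W_p^p(\langle\theta,U\rangle,\langle\theta,V\rangle)\,d\gamma_q(\theta).$$
Put $s_\mu^2=q^{-1}\mathbb E\|U\|^2$, assumed positive. The fast approximation of $GSW_2$ is $|s_\mu-s_\nu|$. For polynomials, [1] first centers the features and then adds the contribution of their means. This changes the value by at most $2q^{-1/2}(\|\mathbb EU\|+\|\mathbb EV\|)$.

The *normalized slice* $\mu_\theta$ is the law of $\langle\theta,U\rangle/s_\mu$. Define the *defect* and the *distance to Gaussianity* by
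$$\Delta^2(\mu,\nu)=\int W_2^2(\mu_\theta,\nu_\theta)\,d\gamma_q,\qquad \mathcal E^2(\mu)=\int W_2^2(\mu_\theta,\mathcal N(0,1))\,d\gamma_q.$$

**Proposition 1.** *We have $GSW_2^2(\mu,\nu)=(s_\mu-s_\nu)^2+s_\mu s_\nu\Delta^2(\mu,\nu)$.*

*Proof.* The quantile functions of $\mu_\theta$ and $\nu_\theta$ define unit vectors $Q_\mu,Q_\nu$ in $L^2(\gamma_q\otimes\mathrm{Leb}_{(0,1)})$. Expand $\|s_\mu Q_\mu-s_\nu Q_\nu\|^2$. ∎

Hence $0\le GSW_2-|s_\mu-s_\nu|\le\sqrt{s_\mu s_\nu}\,\Delta$, with equality on the right when $s_\mu=s_\nu$. The features are homogeneous, so $\Delta$ does not change when either input is dilated. It is the error of the formula after both inputs are brought to unit scale.

### 2.3 Conditional Central Limit Theorem

The weak convergence in the next statement is due to Dümbgen and Del Conte-Zerial [14]. We include the proof because we need it in $W_2$.

**Proposition 2.** *Consider a sequence of feature vectors $U$ with independent copies $U'$, and let $A=\|U\|^2/\mathbb E\|U\|^2$.*

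*(i) If $A\Rightarrow A_\infty$ with $\mathbb EA_\infty=1$, and $\langle U,U'\rangle/\mathbb E\|U\|^2\to0$ in probability, then $\int W_2^2(\mu_\theta,\sqrt{A_\infty}Z)\,d\gamma_q\to0$.*

*(ii) If $A\to0$ in probability, then $\mu_\theta\to\delta_0$ weakly in probability and $\mathcal E^2(\mu)\to2$.*

*Proof.* In case (ii), put $A_\infty=0$. The inner-product condition then follows from the Cauchy–Schwarz inequality. Under $\gamma_q$, the characteristic function $\hat\mu_\theta(t)$ has mean $\mathbb Ee^{-t^2A/2}$ and second absolute moment $\mathbb E\exp(-t^2\|U-U'\|^2/(2\mathbb E\|U\|^2))$. It therefore converges in $L^2(\gamma_q)$ to $\mathbb Ee^{-t^2A_\infty/2}$. So $\mu_\theta$ converges weakly in probability to the law of $\sqrt{A_\infty}Z$.

Let $Q_\infty$ be the quantile function of that law. Then $Q_\mu-Q_\infty$ tends to zero in measure and is bounded in $L^2$. Hence $\langle Q_\mu,g\rangle\to\langle Q_\infty,g\rangle$ for every $g\in L^2(0,1)$. Take $g=Q_\infty$ in (i) and $g=Q_Z$ in (ii), and use $\|Q_\mu-g\|^2=2-2\langle Q_\mu,g\rangle$. ∎

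## 3 Polynomial Defining Function

**Definition 1** (Polynomial defining function). For odd $m$, let $g(x,\theta)=\sum_{|\alpha|=m}\theta_\alpha x^\alpha$. The features are $U=(X^\alpha)_{|\alpha|=m}$, with $q=\binom{m+d-1}{m}$. The resulting distance is denoted by $\mathsf{poly}\text{-}GSW$.

In this section the coordinates of $X$ are i.i.d. from a fixed law with mean $0$, variance $1$ and all moments finite. Set
$$a_k=\mathbb EX_1^{2k},\qquad\kappa=a_2-1,\qquad t_k=a_k\,(m)_k\,d^{1-k},\qquad T=\sum_{k=3}^m t_k.$$
Let $\Lambda_t$ be the law of $Z\exp(\sqrt t\,Z'/2-t/4)$. It has variance $1$ and fourth moment $3e^t$.

**Theorem 1.** *Assume $\kappa>0$. Let $d\to\infty$, with odd $m=m(d)$ and $m^2/d\to c\in[0,\infty]$.*

*(i) If $c<\infty$ and $T\to0$, then $s_\mu^2\to e^{c\kappa}$ and $\int W_2^2(\mu_\theta,\Lambda_{c\kappa})\,d\gamma_q\to0$.*

*(ii) If $c=\infty$ or $T\to\infty$, then $\mu_\theta\to\delta_0$ weakly in probability and $\mathcal E^2(\mu)\to2$.*

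*(iii) $\mathcal E(\mu)\to0$ if and only if $c=0$ and $T\to0$.*

*Proof of Theorem 1.* Let $H=\|U\|^2$ and $N=d^m/m!$. We use Lemmas 1 and 2, stated after this proof.

(i) By Lemma 1(ii), $\mathbb EH/N\to e^{ca_2-c/2}$. Since $q/N=\prod_{j<m}(1+j/d)\to e^{c/2}$, we get $s_\mu^2\to e^{c\kappa}$. Lemma 1(i) gives $H/\mathbb EH\Rightarrow\exp(\sqrt{c\kappa}\,Z'-c\kappa/2)$, which has mean one. Now apply Lemma 1(iii) and Proposition 2(i).

(ii) By Proposition 2(ii), it suffices that $H/\mathbb EH\to0$ in probability. For $c=\infty$ this is Lemma 2. For $c<\infty$ and $T\to\infty$, Lemma 1 shows that $H/N$ is tight while $\mathbb EH/N\to\infty$.

(iii) Sufficiency follows from (i). Conversely, suppose $\mathcal E(\mu)\to0$. Then $c<\infty$ by (ii). The average of $\mu_\theta$ is the law of $\sqrt{H/\mathbb EH}\,Z$, and it converges to $\mathcal N(0,1)$. Its characteristic function is a Laplace transform of $H/\mathbb EH$, so $H/\mathbb EH\to1$ in probability. The constants $\mathbb EH/N$ therefore converge in law to the limit in Lemma 1(i). This forces $c=0$ and $\mathbb EH/N\to1$. Lemma 1(ii) then gives $T\to0$. ∎

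**Lemma 1.** *Suppose $c<\infty$. Let $H_2$ be the part of $H=\sum_{|\alpha|=m}X^{2\alpha}$ in which all $\alpha_i\le2$.*

*(i) $H/N\Rightarrow\exp(\sqrt{c\kappa}\,Z'+ca_2/2)$.*

*(ii) $\mathbb EH_2/N\to e^{ca_2-c/2}$, and*
$$(e^{-c/2}-o(1))\,T\le\mathbb E[H-H_2]/N\le(e^{ca_2}+o(1))(e^T-1).$$

*(iii) If $T\to0$, then $\mathbb E|\langle U,U'\rangle|=o(N)$.*

**Lemma 2.** *If $\kappa>0$ and $c=\infty$, then $H/\mathbb EH\to0$ in probability.*

These are proved in Appendices A.1 and A.2. We next translate Theorem 1 into a statement about the approximation.

**Corollary 1.** *(i) Suppose $\mu$ and $\nu$ both satisfy the conditions of Theorem 1(i). Then the approximation $\widehat{\mathsf{poly}\text{-}GSW}_2$ of [1], computed with exact moments, satisfies*
$$\mathsf{poly}\text{-}GSW_2^2-\widehat{\mathsf{poly}\text{-}GSW}{}_2^{\,2}\longrightarrow e^{c(\kappa_\mu+\kappa_\nu)/2}\,W_2^2(\Lambda_{c\kappa_\mu},\Lambda_{c\kappa_\nu}).$$
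*The limit is positive exactly when $c>0$ and $\kappa_\mu\ne\kappa_\nu$.*

*(ii) Let $\mathsf u$ be the uniform measure on $\{-1,1\}^d$. In the setting of Theorem 1, $\Delta(\mu,\mathsf u)-\mathcal E(\mu)\to0$. In particular, $\Delta(\mu,\mathsf u)\to0$ if and only if $c=0$ and $T\to0$.*

*Proof.* (i) Centering is negligible, since $\|\mathbb EU\|^2=\mathbb E\langle U,U'\rangle=o(q)$. Apply Proposition 1 and Theorem 1(i).

(ii) Under $\mathsf u$ we have $\|U\|^2=q$ and $\mathbb E\langle U,U'\rangle^2=\sum_Bn_B^2$, where $n_B$ counts the $\alpha$ whose set of odd entries is $B$. When nonzero, $n_B=\binom{(m-|B|)/2+d-1}{d-1}$ with $|B|$ odd. This is largest for the $d$ singletons, so $n_B\le q/d$ and $\sum_Bn_B^2\le q^2/d$. Proposition 2 gives $\mathcal E(\mathsf u)\to0$, and the triangle inequality finishes the proof. ∎

The condition on $T$ has a sharp threshold, determined by the growth of the moments.

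**Theorem 2.** *(i) If $a_k^{1/k}=o(k)$, then $T\to0$ whenever $m=\mathcal O(\sqrt d)$.*

*(ii) Suppose $a_k^{1/k}\sim bk^r$ with $b>0$ and $r\ge1$. Let $x_r\in(0,1)$ solve $x=1-e^{-(r+1)x}$, and put*
$$\lambda_*=\frac1{b\,e^r\,x_r^{\,r}(1-x_r)}.$$
*Then $T\to0$ if $\limsup m^{r+1}/d<\lambda_*$, and $T\to\infty$ if $\liminf m^{r+1}/d>\lambda_*$.*

*Proof of Theorem 2.* Fix $B>0$ and consider the indices $k\ge3$ with $a_k\le(Bk^r)^k$ and $Bk^rm/d\le1/2$. They satisfy
$$t_k\le d(Bk^rm/d)^k\le8B^3k^{3r}2^{-k}\,m^3/d^2.\tag{2}$$
Their total contribution vanishes when $m=\mathcal O(\sqrt d)$. For (i), take $r=1$ and $B$ small. This covers all but finitely many $k$, and each remaining term is $\mathcal O(d^{1-k/2})$.

For (ii), $T$ is nondecreasing in $m$, so we may assume $m^{r+1}/d\to\lambda\in(0,\infty)$. For a small enough $\delta\in(0,x_r)$, (2) covers $k\le\delta m$. For the other indices put $x=k/m$ and
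$$G(x)=\exp\Big(\frac1x\int_0^x\log(1-y)\,dy\Big)=e^{-1}(1-x)^{-(1-x)/x}.$$
Comparing $\sum_{j<k}\log(1-j/m)$ with the integral gives $G(x)^k\le(m)_k/m^k\le em\,G(x)^k$. Hence, uniformly for $\delta m\le k\le m$,
$$t_k^{1/k}=(1+o(1))\,\lambda b\,x^rG(x).$$
The logarithmic derivative of $x^rG(x)$ is $x^{-2}[(r+1)x+\log(1-x)]$. So the maximum is attained at $x_r$, where it equals $e^rx_r^{\,r}(1-x_r)$. If $\lambda<\lambda_*$, all these terms are exponentially small in $m$. If $\lambda>\lambda_*$, the term with $k=\lfloor x_rm\rfloor$ tends to infinity. ∎

**Remark 1.** The term that explodes at $\lambda_*$ comes from monomials in which one variable carries a fraction $x_r$ of the degree. This is a condensation of the kind studied for random allocations [15].

**Remark 2.** For fixed $m$ and $\kappa>0$, equation (6) below gives $\sqrt d\,(H/N-1)\Rightarrow m\sqrt\kappa\,Z$. So $\mathbb E|H-\mathbb EH|/q$ is at least of order $d^{-1/2}$. This quantity is one term of the functional whose square root is bounded in [1, Theorem 3]. The exponent $m/8$ stated there therefore cannot hold for $m\ge3$.

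## 4 Neural Network Type Function

Let $\Theta^{(1)},\dots,\Theta^{(n)}$, $n\ge1$, be independent $d\times d$ matrices with i.i.d. $\mathcal N(0,d^{-1})$ entries, independent of $X$ and $Y$. Let $\phi:\mathbb R\to\mathbb R$ satisfy $\phi(tx)=t\phi(x)$ for $t\ge0$ and $\mathbb E\phi(Z)^2=1$. It acts on vectors coordinatewise.

**Definition 2** (Neural network type function). The distance $\mathsf{neural}\text{-}GSW$ uses the features
$$U=\Theta^{(1)}\phi\big(\Theta^{(2)}\cdots\phi(\Theta^{(n)}X)\big)\in\mathbb R^d.$$

The case $\phi(x)=x$ is the linear network of [1], and $\phi(x)=\sqrt2\max(x,0)$ is ReLU. As in the analysis of [1], the law of $U$ includes the randomness of the matrices.

Put $d_1=1$ and $d_2=\dots=d_n=d$. With independent chi-squared variables, define
$$S=\prod_{i=1}^n\big(\chi^2_{d_i}/d_i\big)^{1/2},\qquad\tau=\sum_{i=1}^n\frac1{d_i}=1+\frac{n-1}d.$$
Let $c_p=\mathsf{neural}\text{-}GSW_p(\delta_{e_1},\delta_0)$, which depends only on the network. In particular, $c_2=d^{-1/2}$.

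**Proposition 3.** *There is a variable $F\ge0$ with $\mathbb EF^2=1$, independent of $S,X,Y$, such that*
$$\mathsf{neural}\text{-}GSW_p(\mu,\nu)=c_p\,\frac{W_p(\|X\|SF,\|Y\|SF)}{\|SF\|_p}.$$
*For the linear network, $F=1$. Adding a layer multiplies $SF$ by an independent factor.*

*Proof.* Let $g\sim\mathcal N(0,\mathbf I_d)$. For fixed $x$, the variable $\|\phi(\Theta x)\|$ has the law of
$$\|x\|\cdot d^{-1/2}\|g\|\cdot\|\phi(g/\|g\|)\|.$$
The last two factors are independent and have unit second moment. In the output layer, $\langle\theta,\Theta x\rangle$ has the law of $d^{-1/2}\|\theta\|\|x\|Z$. So $\langle\theta,U\rangle$ is distributed as $d^{-1/2}\|\theta\|\|X\|SF$ times an independent sign. The sign does not affect $W_p$, by (1) and because $|\cdot|$ is 1-Lipschitz. Now integrate over $\theta$. ∎

**Theorem 3.** *Let $p\ge1$ and $d\ge1$, and let $\mu,\nu$ have finite moments of order $p$. Put $r_\mu=(\mathbb E\|X\|^p)^{1/p}$. Then $c_p^{-1}\,\mathsf{neural}\text{-}GSW_p(\mu,\nu)$ is nonincreasing in $n$ and converges to $|r_\mu-r_\nu|$. It exceeds this limit by at most*
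$$\big(4/\sqrt\tau\big)^{1/p}\Big(\operatorname{Ent}(\|X\|^p)^{1/p}+\operatorname{Ent}(\|Y\|^p)^{1/p}\Big).$$

**Remark 3.** For $p=2$, the quantity $c_2|r_\mu-r_\nu|$ is exactly the formula of [1]. Gaussianity of the slices cannot explain its accuracy. When $n/d\to\infty$, we have $\mathbb ES\le e^{-\tau/C}\to0$, and Proposition 2(ii) gives $\mathcal E^2(\mu)\to2$. The mechanism resembles Breiman's lemma [16]: multiplication by a widely spread factor erases everything but one moment.

*Proof of Theorem 3.* Monotonicity follows from Proposition 3 and (1). The lower bound $|r_\mu-r_\nu|$ is the reverse triangle inequality in $L^p$. For the upper bound we may take $F=1$, again by (1).

For a random variable $\xi\ge0$, define
$$k_\xi(u)=e^u\big(\mathbb P(\xi>e^u)-\mathbf 1_{u<0}\big).$$
This function has the sign of $u$. By Fubini's theorem, for every $a\ge0$,
$$\int|k_\xi(u)|\,a(u)\,du=\mathbb E\Big|\int_0^{\log\xi}e^ua(u)\,du\Big|.\tag{3}$$
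If $\mathbb E\xi=1$, it follows that $\int k_\xi=0$, $\int|k_\xi|\le2$ and $\int uk_\xi(u)\,du=\operatorname{Ent}(\xi)$. Suppose that $B>0$ is independent of $\xi$ and that $\log B$ has density $e^{-t}f(t)$. Conditioning on $B$ gives
$$\mathbb P(\xi B>e^t)-\mathbb P(B>e^t)=e^{-t}(f*k_\xi)(t).\tag{4}$$

Take $B=S^p/\mathbb ES^p$ and $\xi=\|X\|^p/r_\mu^p$; a measure with $r_\mu=0$ contributes no error. Then $f$ is the density of $\log B$ under the measure $B\,d\mathbb P$. Under this measure the chi-squared factors are independent Gamma variables of shapes $(d_i+p)/2$. So $f$ is log-concave, with variance
$$\frac{p^2}4\sum_i\psi_1\Big(\frac{d_i+p}2\Big)\ge\frac{p^2\tau}{2(1+p)}\ge\frac\tau4.$$
A log-concave density is bounded by the reciprocal of its standard deviation [17, Lemma 5.5]. Hence $\|f'\|_1=2\|f\|_\infty\le4/\sqrt\tau$. Using $|x-y|^p\le|x^p-y^p|$ for $x,y\ge0$, then (4) and $\int k_\xi=0$, we obtain
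$$W_p^p\big((\xi B)^{1/p},B^{1/p}\big)\le W_1(\xi B,B)=\|f*k_\xi\|_1\le\int|k_\xi(u)|\min\Big(2,\frac{4|u|}{\sqrt\tau}\Big)du.$$
The right side is at most $4\operatorname{Ent}(\xi)/\sqrt\tau$. It tends to zero by dominated convergence, even if the entropy is infinite. The triangle inequality through $r_\mu B^{1/p}$ and $r_\nu B^{1/p}$ completes the proof. ∎

From now on $p=2$. Thus $f$ is the density of $\sum_i\log(2\Gamma_i/d_i)$, where the $\Gamma_i$ are independent standard Gamma variables of shapes $b_i=1+d_i/2$. Its variance $\sigma^2=\sum_i\psi_1(b_i)$ lies in $[2\tau/3,2\tau]$. Let $\rho=-f'/f$, and let $I=\int\rho^2f$ be the Fisher information, which depends only on $n$ and $d$. Finally, let $\xi_\mu=\|X\|^2/\mathbb E\|X\|^2$.

**Theorem 4.** *(i) Suppose that $X$ has independent coordinates with*
$$\frac1d\sum_j\mathbb EX_j^6\le K\Big(\frac1d\sum_j\mathbb EX_j^2\Big)^3,$$
*and that the same holds for $Y$. Then, for every activation as above and all $n,d\ge1$,*
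$$\Delta(\mu,\nu)\le\frac{CK^{2/3}}{\sqrt{d(d+n)}}.$$

*(ii) Consider the linear network. Let $X$ and $Y$ have i.i.d. coordinates from fixed laws with finite sixth moments, and put $\kappa_\mu=\operatorname{Var}(X_1^2)/(\mathbb EX_1^2)^2$. As $d\to\infty$, uniformly in $n\ge1$,*
$$\Delta(\mu,\nu)=\frac{\sqrt I}{4d}\big(|\kappa_\mu-\kappa_\nu|+o(1)\big),\qquad\text{where}\quad\frac1{2\tau}\le I\le\frac3{2\tau}.$$

*(iii) For the linear network, fixed $d$, and any $\mu,\nu\ne\delta_0$ with finite fourth moments,*
$$\lim_{n\to\infty}\sqrt n\,\Delta(\mu,\nu)=\frac{|\operatorname{Ent}(\xi_\mu)-\operatorname{Ent}(\xi_\nu)|}{2\sqrt{\psi_1(1+d/2)}}.$$

**Remark 4.** By (ii), the rate in (i) is attained whenever $\kappa_\mu\ne\kappa_\nu$. If only the analogous fourth-moment ratio is bounded, Lemma 3(ii) below with $w\le v$ still gives $\Delta=\mathcal O((d+n)^{-1/2})$.

*Proof of Theorem 4.* By Proposition 3 and (1), $\Delta\le W_2(\sqrt{\xi_\mu}S,\sqrt{\xi_\nu}S)$, with equality for the linear network. We apply Lemma 3, stated after this proof, to $\xi=\xi_\mu$ and $\xi=\xi_\nu$. It involves the quantities
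$$v=\mathbb E(\xi-1)^2,\qquad v_3=\mathbb E\min(|\xi-1|^2,|\xi-1|^3),\qquad w=\mathbb E\big[(\xi-1)^2;\,|\xi-1|>\tfrac1{11}\big].$$

(i) Normalize so that $\mathbb E\|X\|^2=d$. Then $v\le K^{2/3}/d$. Write $\xi-1=A+B$, where $A$ and $B$ are the centered versions of $d^{-1}\sum_jX_j^2\mathbf 1_{X_j^2\le d}$ and $d^{-1}\sum_jX_j^2\mathbf 1_{X_j^2>d}$. On the event $|A+B|>1/11$, either $|B|\ge|A|$ or $|A|>\max(|B|,1/22)$. Therefore
$$w\le4\mathbb EB^2+C\min(\mathbb EA^4,\mathbb EA^6).\tag{5}$$
Independence gives $\mathbb EB^2\le K/d^2$ and $\mathbb EA^4\le(3K^{4/3}+16K)/d^2$. Since $K\ge1$, we get $\sqrt w\le CK^{2/3}/d$. Now apply Lemma 3(ii) and $d^2\tau\ge d(d+n)/2$.

(ii) Keep the same normalization and take any sequence $n=n(d)$. We have $v=\kappa_\mu/d$, and Rosenthal's inequality gives $v_3\le\mathbb E|\xi-1|^3=\mathcal O(d^{-3/2})$. Since
$$\big|x\log x-(x-1)-\tfrac12(x-1)^2\big|\le C|x-1|^3\qquad(x\ge0),$$
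it follows that $\operatorname{Ent}(\xi)=\kappa_\mu/(2d)+\mathcal O(d^{-3/2})$. Rosenthal's inequality and dominated convergence also give
$$\mathbb EA^6\le Cd^{-5}\,\mathbb E[X_1^{12};X_1^2\le d]+\mathcal O(d^{-3})=o(d^{-2}),\qquad\mathbb EB^2\le d^{-2}\,\mathbb E[X_1^6;X_1^2>d]=o(d^{-2}).$$
So $w=o(d^{-2})$ by (5), and the remainder in Lemma 3(iii) is $o(1/(d\sqrt\tau))$. Subtract the expansions for $\mu$ and $\nu$, and use Lemma 3(i).

(iii) Here $v,v_3,w$ are fixed and finite, so the remainder in Lemma 3(iii) is $o(\tau^{-1/2})$. Subtract the two expansions and use $1/I\sim\sigma^2\sim n\,\psi_1(1+d/2)$. ∎

**Lemma 3.** *Let $\xi\ge0$ be independent of $S$, with $\mathbb E\xi=1$ and $v<\infty$. Let $Q$ and $Q^\xi$ be the quantile functions of $S$ and $\sqrt\xi S$, and put $\Phi=Q\cdot\rho(\log Q^2)$. Norms are taken in $L^2(0,1)$.*

*(i) $\|\Phi\|^2=I\in[\frac1{2\tau},\frac3{2\tau}]$, and $\sigma^2I\to1$ as $\tau\to\infty$.*

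*(ii) $\|Q^\xi-Q\|\le C\big(v/\sqrt\tau+e^{-\tau/20}\sqrt w\big)$.*

*(iii) Along any sequence of triples $(n,d,\xi)$ with $n+d\to\infty$ and $v/\sqrt\tau\to0$,*
$$\big\|Q^\xi-Q-\tfrac12\operatorname{Ent}(\xi)\,\Phi\big\|\le o(v/\sqrt\tau)+C\big(v_3/\tau+e^{-\tau/20}\sqrt w\big).$$

Lemma 3 is proved in Appendix A.3.

## 5 Examples

We evaluate the theorems on standardized Gaussian and Gamma data, two of the families used in the experiments of [1].

**Gaussian coordinates.** Here $\kappa=2$ and $a_k^{1/k}\sim2k/e$. So $x_1\approx0.7968$ and $\lambda_*=1/(2x_1(1-x_1))\approx3.088$. If $m^2/d\to c$, then
$$\mathcal E^2(\mu)\longrightarrow\begin{cases}W_2^2(\Lambda_{2c},\mathcal N(0,1)),&c<\lambda_*,\\2,&c>\lambda_*.\end{cases}$$
Coupling the two laws through the same $Z$ bounds the first value by $2-2e^{-c/4}<1.08$. The limit therefore jumps at $\lambda_*$.

**Centered exponential coordinates.** Here $a_k\sim(2k)!/e$, so $r=2$, $b=4/e^2$, $x_2\approx0.9405$ and $\lambda_*\approx4.749$. There is no log-normal window. The limit of $\mathcal E^2(\mu)$ jumps from $0$ to $2$ as $m^3/d$ crosses $\lambda_*$.

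**Gaussian against the discrete cube.** Take $\mu=\mathcal N(0,\mathbf I_d)$, $\nu=\mathsf u$ and the linear network. The fast formula returns $0$. As $d\to\infty$, the true distance is asymptotic to $\sqrt6/(4d)$ for $n=1$, where $I=3/2$. It is asymptotic to $1/\sqrt{8nd}$ when $n/d\to\infty$.

## 6 Conclusion

The two fast approximations of the GSW distance hold for different reasons. The polynomial one rests on Gaussian slices, which are lost at a degree determined by the dimension and the tails of the data. The network one remains valid when the slices are far from Gaussian, because each layer smooths the law of the norm multiplicatively. We have not treated the behavior exactly at $\lambda_*$, or growing degree for non-centered coordinates.

# Supplementary Materials

## A Missing Proofs

In A.1 and A.2, put $y_i=X_i^2$, $p_k=\sum_iy_i^k$ and $M=\max_iy_i$. Then $H=h_m(y)$, where $h_m$ is the complete homogeneous symmetric polynomial. Since $\mathbb Ey_1^2<\infty$, almost surely $p_1/d\to1$, $p_2/d\to a_2$ and $M=o(\sqrt d)$.

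### A.1 Proof of Lemma 1

For a finitely supported sequence $(n_k)_{k\ge2}$ of nonnegative integers, write $K=\sum_kkn_k$.

**Part (i).** The cycle expansion $m!\,h_m=\sum_{\pi\in\mathfrak S_m}\prod_{\text{cycles }\zeta\text{ of }\pi}p_{|\zeta|}$ gives
$$\frac HN=\Big(\frac{p_1}d\Big)^m\sum_{(n_k)}\frac{(m)_K}{m^K}\prod_{k\ge2}\frac{z_k^{n_k}}{n_k!},\qquad z_k=\frac{m^kp_k}{k\,p_1^k}.\tag{6}$$
Almost surely, $z_2\to ca_2/2$ and $\sum_{k\ge3}z_k\le z_2\sum_{j\ge1}(mM/p_1)^j\to0$. The sum in (6) lies between $1$ and $\exp(\sum_kz_k)$. If $c>0$, then $(m)_K/m^K\to1$ for fixed $K$, so keeping finitely many terms gives a matching lower bound. In every case the sum tends to $e^{ca_2/2}$. Finally, $m\log(p_1/d)\Rightarrow\sqrt{c\kappa}\,Z'$ by the central limit theorem.

**Part (ii).** Consider the $\alpha$ that have exactly $n_k$ entries equal to $k$, for each $k\ge2$. Their support has size $\ell=m-\sum_k(k-1)n_k$, and there are $(d)_\ell/((m-K)!\prod_kn_k!)$ of them. Their contribution to $\mathbb EH/N$ is
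$$\frac{(d)_\ell}{d^\ell}\,(m)_K\prod_{k\ge2}\frac{(a_kd^{1-k})^{n_k}}{n_k!}\le\prod_{k\ge2}\frac{t_k^{n_k}}{n_k!},\tag{7}$$
because $(m)_K\le\prod_k(m)_k^{n_k}$. If $n_2=j$ and all other $n_k$ vanish, the left side tends to $e^{-c/2}(ca_2)^j/j!$. Since $t_2\to ca_2$, dominated convergence gives the limit of $\mathbb EH_2/N$.

By (7), the remaining terms sum to at most $e^{t_2}(e^T-1)$. Those in which one $n_k$ with $k\ge3$ equals $1$ and all others vanish sum to at least $T(d)_m/d^m$. This proves the two-sided bound.

**Part (iii).** Let $U_J$ be obtained from $U$ by keeping the coordinates $\alpha$ with all entries at most $2$ and at most $J$ entries equal to $2$, and setting the others to zero. Then
$$\mathbb E|\langle U,U'\rangle|\le\Big(\sum_{\alpha,\beta}(\mathbb EX^{\alpha+\beta})^2\Big)^{1/2}+\mathbb E\|U-U_J\|^2,$$
where $\alpha,\beta$ range over the kept indices. By Cauchy–Schwarz, $|\mathbb EX^{\alpha+\beta}|\le a_2^J$. Since the coordinates are centered, this expectation vanishes unless $\beta_i\ge1$ wherever $\alpha_i=1$. For a given $\alpha$, at most $2J$ units of $\beta$ then remain to be placed. The sum is therefore at most $q\,d^{2J}a_2^{2J}$.

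If $c>0$, then $m\to\infty$ and $N\ge\binom dm\gg d^{2J}$. Since $q=\mathcal O(N)$, the sum is $o(N^2)$ for every $J$. If $c=0$, the same holds for $J=0$. By part (ii),
$$\mathbb E\|U-U_J\|^2/N\to e^{-c/2}\sum_{j>J}(ca_2)^j/j!.$$
This is zero when $c=0$, and otherwise tends to zero as $J\to\infty$. ∎

### A.2 Proof of Lemma 2

Fix $L>0$ and put $\ell=\lceil L\sqrt d\rceil$. For large $d$ we have $\ell\le\min(m/2,d)$. Let $w_j$ be the sum of $y^\alpha$ over the $\alpha$ with $|\alpha|=m$ and support of size $j$. Let $H^+=\sum_{j\ge\ell}w_j$.

**Small supports can be discarded.** For a set $B$ of $j$ indices, write $y_B=(y_i)_{i\in B}$ and $y^B=\prod_{i\in B}y_i$. Then $w_j=\sum_{|B|=j}y^Bh_{m-j}(y_B)$. Summing over $\beta$ supported in $B$,
$$r\,h_r(y_B)=\sum_{|\beta|=r-1}y^\beta\sum_{i\in B}(\beta_i+1)y_i\le(r+j-1)M\,h_{r-1}(y_B).$$
For $j<\ell$ this gives $h_{m-j}(y_B)\le2Mh_{m-j-1}(y_B)$. With probability tending to one, $p_1\ge5\ell M>0$. On that event,
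$$(j+1)w_{j+1}=\sum_{|B|=j}\sum_{i\notin B}y^By_i\,h_{m-j-1}(y_{B\cup\{i\}})\ge\frac{p_1-\ell M}{2M}\,w_j\ge2\ell w_j.$$
So $w_{j+1}\ge2w_j$ for $1\le j<\ell$, and hence $H\le2H^+$.

**Large supports draw their mean from a rare event.** Let $\varphi(y)=y/(1+y)$ and $D=\sum_i(\varphi(y_i)-\mathbb E\varphi(y_1))$. Since $y_1$ is not constant, $\delta=\operatorname{Cov}(y_1,\varphi(y_1))>0$.

Under the measure $d\mathbb P_\alpha=y^\alpha\,d\mathbb P/\mathbb Ey^\alpha$, the coordinates remain independent. By Chebyshev's association inequality, $\mathbb E[y_1^k\varphi(y_1)]/a_k$ is nondecreasing in $k$. So $\mathbb E_\alpha D\ge\delta\ell$ whenever the support of $\alpha$ has size at least $\ell$. The variance of $D$ is at most $d/4$ under both $\mathbb P$ and $\mathbb P_\alpha$.

For the event $\Omega=\{D\le\delta\ell/2\}$, both $\mathbb P(\Omega^c)$ and $\mathbb P_\alpha(\Omega)$ are therefore at most $(\delta L)^{-2}$. Summing over $\alpha$ gives $\mathbb E[H^+;\Omega]\le(\delta L)^{-2}\mathbb EH$. By Markov's inequality,
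$$\limsup_{d\to\infty}\mathbb P(H>\varepsilon\,\mathbb EH)\le(1+2/\varepsilon)(\delta L)^{-2}.$$
Let $L\to\infty$. ∎

### A.3 Proof of Lemma 3

Write $\|a\|_f^2=\int a^2f$ and $\mathfrak h=\operatorname{Ent}(\xi)$. Note that $\mathfrak h\le v$ and $v_3\le v$. Since $\log S^2$ has density $e^{-t}f(t)$, we have $\|\Phi\|^2=I$.

**Step 1: translates of $f$.** We claim that, for $|u|\le\tau/10$,
$$\Big\|\frac{f(\cdot-u)}f-1-u\rho\Big\|_f\le\frac{Cu^2e^{|u|/10}}\tau,\qquad I\le\frac3{2\tau},\qquad\int\rho^4f\le\frac C{\tau^2}.\tag{8}$$
Put $\lambda_i=1/(d_i\tau)$. Then $\sum\lambda_i=1$, $\lambda_i\le1/\tau$ and $\sum b_i\lambda_i^2\le3/(2\tau)$. Translating each $\log\Gamma_i$ by $\lambda_iu$ translates $\Sigma=\sum_i\log(2\Gamma_i/d_i)$ by $u$. The likelihood ratio of this translation and its derivative at $u=0$ are
$$L_u=\prod_i\exp\big(-b_i\lambda_iu+\Gamma_i(1-e^{-\lambda_iu})\big),\qquad\dot L=\sum_i\lambda_i(\Gamma_i-b_i).$$
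We have $f(\Sigma-u)/f(\Sigma)=\mathbb E[L_u\mid\Sigma]$ and $\rho(\Sigma)=\mathbb E[\dot L\mid\Sigma]$. The last two bounds in (8) follow from Jensen's inequality and
$$\mathbb E\dot L^2=\sum b_i\lambda_i^2,\qquad\mathbb E\dot L^4=3\Big(\sum b_i\lambda_i^2\Big)^2+6\sum b_i\lambda_i^4.$$

Let $\epsilon_i=e^{\lambda_iu}-1$. Gamma integrals give $\mathbb E[L_u\dot L]=\sum b_i\lambda_i\epsilon_i$ and $\mathbb EL_u^2=e^\ell$, where $\ell=-\sum b_i\log(1-\epsilon_i^2)$. Hence
$$\mathbb E(L_u-1-u\dot L)^2=(e^\ell-1-\ell)+\Big(\ell-\sum b_i\epsilon_i^2\Big)+\sum b_i(\epsilon_i-\lambda_iu)^2.$$
Since $|\lambda_iu|\le1/10$, we have $\ell\le2u^2/\tau\le|u|/5$. The first term is thus at most $2u^4e^{|u|/5}/\tau^2$. The other two are at most $Cu^4\sum b_i\lambda_i^4\le Cu^4/\tau^3$. Conditioning on $\Sigma$ proves (8). The Cramér–Rao inequality also gives $I\ge\sigma^{-2}\ge1/(2\tau)$.

**Step 2: truncation.** Let $\bar\xi$ be the projection of $\xi$ onto $[e^{-\tau/10},e^{\tau/10}]$. Its kernel is $\bar k=k_\xi\mathbf 1_{|u|<\tau/10}$ almost everywhere. Put
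$$\eta=\mathbb E|\xi-\bar\xi|=\int_{|u|>\tau/10}|k_\xi|\le\min(2,10\mathfrak h/\tau).$$
Since $\tau\ge1$, the event $\xi\ne\bar\xi$ implies $|\xi-1|>1/11$ and $|\xi-\bar\xi|\le Ce^{-\tau/10}(\xi-1)^2$. Together with (1), this gives
$$\eta\le Ce^{-\tau/10}w,\qquad\|Q^\xi-Q^{\bar\xi}\|\le\sqrt\eta.\tag{9}$$
By (3), $\int|k_\xi(u)|u^2e^{|u|/10}du\le Cv_3$. Moreover, $|\int\bar k|\le\eta$ and $|\int u\bar k-\mathfrak h|\le Cv_3/\tau$. Integrating the first bound in (8) against $|\bar k|$ therefore yields
$$\frac{f*\bar k}f=\mathfrak h\rho+R,\qquad\|R\|_f\le\eta+Cv_3/\tau.\tag{10}$$

**Step 3: interpolation.** We interpolate the two laws linearly, as in [18, 13]. For $s\in[0,1]$, let $t_s$ be the quantile function of
$$(1-s)\operatorname{Law}(\log S^2)+s\operatorname{Law}(\log(\bar\xi S^2)).$$
This mixture has the positive continuous density $e^{-t}f_s(t)$, where
$$f_s=(1-s)f+s\,\mathbb E\big[\bar\xi f(\cdot-\log\bar\xi)\big].$$
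By (4) and the implicit function theorem,
$$\partial_st_s=\frac{f*\bar k}{f_s}(t_s).\tag{11}$$
For a function $a$, put $P_sa=e^{t_s/2}\,(af/f_s)(t_s)$. Then $P_0\rho=\Phi$. For measurable $E\subset(0,1)$, a change of variables gives
$$\|P_sa\|^2_{L^2(E)}=\int_{t_s(E)}\frac{a^2f^2}{f_s}\le\frac1{1-s}\int_{t_s(E)}a^2f.\tag{12}$$
Since $Q^{\bar\xi}-Q=e^{t_1/2}-e^{t_0/2}$, equations (10) and (11) give
$$Q^{\bar\xi}-Q=\frac12\int_0^1P_s(\mathfrak h\rho+R)\,ds.$$
By (12), the norm of this function is at most $\mathfrak h\sqrt I+\|R\|_f$. With (9) and (10), this proves part (ii). For part (iii) it remains to show that
$$\sigma\int_0^1\|P_s\rho-P_0\rho\|\,ds\to0.\tag{13}$$

**Step 4: proof of (13).** It suffices to consider subsequences along which $\tau$ converges in $[1,\infty]$. Let $\bar t=\mathbb E\Sigma$. The fourth central moment of $\log\Gamma_i$ is at most $C/d_i^2$, so Lyapunov's theorem identifies the limit of $(\Sigma-\bar t)/\sigma$:

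- If $\tau\to\infty$, the limit is $Z$.
- Otherwise $d\to\infty$, and the limit is the standardized sum of $\log\Gamma_1$ and an independent, possibly degenerate, Gaussian.

In both cases the limiting density $f_\infty$ is positive, smooth and Lipschitz.

Log-concave densities that converge weakly to a continuous density converge uniformly [19, Proposition 2]. If differentiable concave functions converge pointwise to a differentiable limit, their derivatives converge locally uniformly [20, Theorem 25.7]. Thus $\sigma f(\bar t+\sigma z)\to f_\infty(z)$ uniformly, and $\sigma\rho(\bar t+\sigma z)\to-f_\infty'(z)/f_\infty(z)$ locally uniformly.

In particular, $\sigma\|f(\cdot-u)-f\|_\infty\le\|f_\infty'\|_\infty|u|/\sigma+o(1)$, uniformly in $u$. Using also $x|\log x|\le|x-1|+(x-1)^2$, we obtain
$$\sigma\|f*\bar k\|_\infty+\sigma\|f_1-f\|_\infty=\mathcal O\Big(\eta+\frac{\mathfrak h+\sqrt v+v}\sigma\Big)+o(1)\to0.$$

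Fix $L>1$ and let $E=\{|t_0-\bar t|\le L\sigma\}\subset(0,1)$. On the interval $|t-\bar t|\le(L+1)\sigma$, the function $\sigma f$ is bounded away from zero. So $f_s/f\to1$ and $(f*\bar k)/f_s\to0$ there, uniformly in $s$ and $t$. By (11), $t_s-t_0\to0$ uniformly on $E$ and in $s$. It follows that $\sigma|P_s\rho-P_0\rho|\le o(1)\,Q$ on $E$. Since $\|Q\|=1$, the set $E$ contributes $o(1)$ to (13).

Outside $E$, monotonicity of quantile functions gives $|t_s-\bar t|\ge(L-1)\sigma$ eventually. By (8) and the Cauchy–Schwarz and Chebyshev inequalities,
$$\sigma^2\int_{|t-\bar t|\ge(L-1)\sigma}\rho^2f\le\frac C{L-1}.\tag{14}$$
By (12), the upper limit in (13) is at most $C/\sqrt{L-1}$. Letting $L\to\infty$ proves part (iii).

Finally, when $\tau\to\infty$, the local uniform convergence above and (14) give $\sigma^2I\to\mathbb EZ^2=1$. This completes part (i). ∎

## B Frozen Weights

One may instead draw $M=\Theta^{(1)}\cdots\Theta^{(n)}$ once and use the random distance $G_M(\mu,\nu)=SW_2(M_\sharp\mu,M_\sharp\nu)$. The weights then do not smooth the slices, and Theorems 3 and 4 do not apply. Nevertheless, after the formula is multiplied by the gain $\beta=\|M\|_F/\sqrt d$, its error has a bound that does not depend on the depth.

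**Proposition 4.** *Let $s_\mu^2=\mathbb E\|X\|^2/d$ and $\eta_\mu=\mathcal N(0,s_\mu^2\mathbf I_d)$. For every $n$,*
$$\Big(\mathbb E\big|G_M(\mu,\nu)-\beta|s_\mu-s_\nu|\big|^2\Big)^{1/2}\le SW_2(\mu,\eta_\mu)+SW_2(\nu,\eta_\nu).$$

*Proof.* For $\theta\sim\gamma_d$, the vector $M^\top\theta$ is rotation invariant and has unit second moment. The squared distance between slices is homogeneous of degree two in the direction. Hence $\mathbb EG_M^2=SW_2^2$ for every pair of measures. Also, $G_M(\eta_\mu,\eta_\nu)=\beta|s_\mu-s_\nu|$. The triangle inequality for $G_M$ gives the claim. ∎
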